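\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{One dimensional wave equation with localized damping and Wentzell boundary conditions in a fractional Brownian medium: stability thresholds and sharp decay rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

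\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional wave equation with damping on a proper subinterval and damped Wentzell boundary conditions. The stiffness is $a=\exp(\sigma X)$, where $X$ is a fractional Brownian motion of Hurst index $H$. It is only H\"older continuous, and in that class stabilization is known to fail for some coefficients. We prove that, almost surely, the system is exponentially stable if and only if $H>1/2$. For $H=1/2$, the optimal decay rate of strong solutions in the energy norm is $\exp\big(-(4+o(1))(\log t)^2/(\sigma^2\ell)\big)$, where $\ell$ is the length of the longer undamped piece. For $H<1/2$, it is of order $(\log t)^{-1/(1-2H)}$. In the $L^p$ framework, $1<p<\infty$, exponential stability holds almost surely if $H>\max\{1/p,1-1/p\}$ and fails almost surely if $H<\max\{1/p,1-1/p\}$.
\end{abstract}

\tableofcontents

\section{Introduction}

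Drill strings and crane cables are commonly described by a one-dimensional wave equation whose end points carry a mass. Newton's law for these masses gives a Wentzell, or dynamic, boundary condition. A mass reflects high frequencies almost perfectly, so exponential decay requires some friction inside the domain. Chitour, Nguyen and Roman \cite{CNR} obtained exponential decay when this friction acts everywhere. Dahmani, Chitour, Nguyen and Roman \cite{DCNR} then showed that any subinterval suffices. Their $L^2$ theorem assumes a Lipschitz stiffness. Their $L^p$ theorem, which builds on \cite{CN}, assumes a constant stiffness and $2<p<\infty$.

These results rest on the fact that waves cross the string and reach the damped region. In a rough medium this can fail. For Dirichlet conditions, observability holds for coefficients of bounded variation \cite{FCZ} and under an integral Zygmund condition \cite{FZ}. On the other hand, Castro and Zuazua \cite{CZ} constructed a coefficient, H\"older continuous of every order less than one, for which it fails. The deterministic threshold is therefore one derivative. However, the counterexample is made of carefully tuned oscillations. It does not tell us what happens in a disordered material.

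We answer this question for the standard Gaussian model of a rough medium. The threshold for $L^2$ stability drops to half a derivative, and we find the decay rates at and below it. We also find the threshold for $L^p$ stability, which depends on $p$.

The system is that of \cite{DCNR}:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}-(a(x)u_x)_x=-q(x)u_t &\text{in }\R_+\times(0,1),\\[2pt]
u_t(t,1)=\eta_1(t),\quad u_t(t,0)=\zeta_1(t),&\\[2pt]
\dot\eta_1=-\alpha_1\eta_1-\alpha_2\eta_2-\beta_1u_x(t,1),\quad \dot\eta_2=\eta_1,&\\[2pt]
\dot\zeta_1=-\gamma_1\zeta_1+\mu_1u_x(t,0).&
\end{array}\right.
\end{equation}
The quantity $u_*=u(t,1)-\eta_2(t)$ is conserved. We make the following assumptions.
\begin{itemize}
\item[(A1)] $a=\exp(\sigma X)$, where $\sigma>0$ and $X$ is a fractional Brownian motion of index $H\in(0,1)$. That is, $X$ is a continuous centered Gaussian process with $X(0)=0$ and $\EE|X(x)-X(x')|^2=|x-x'|^{2H}$.
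\item[(A2)] $q\in L^\infty(0,1)$, $q\ge0$, and $q\ge\underline q>0$ a.e.\ on a nonempty interval $\omega=(x_-,x_+)\subset(0,1)$.
\item[(A3)] $\alpha_1,\alpha_2,\beta_1,\gamma_1,\mu_1>0$.
\end{itemize}
For lower bounds we also assume that part of the string is undamped:
\begin{itemize}
\item[(A4)] $q=0$ a.e.\ outside $\omega$, and $\ell:=\max\{x_-,1-x_+\}>0$.
\end{itemize}
Almost surely, $a$ is H\"older continuous of every order less than $H$ and nowhere differentiable. The positive results quoted above apply for no value of $H$.

The value $H=1/2$ is suggested by the theory of randomly layered media. The weak disorder formula \cite{PF,FGPS} predicts that a wave of frequency $\la$ is scattered backwards at a rate proportional to $\la^{1-2H}$ per unit length. See \cite{GS} for pulses in media with long-range correlations, and \cite{KVV} for a critical regime of random Schr\"odinger operators analogous to $H=1/2$. Log-normal relaxation caused by rare states is known in the physics of disordered conductors \cite{Mir}. Those scaling limits describe a typical frequency or an average over the disorder. Stability is decided by the worst frequency of one sample, so all real frequencies must be controlled at once. To our knowledge, the almost sure stability results below are new.

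Section \ref{sec-main} contains the statements. Section \ref{sec-L2} treats the $L^2$ setting. Section \ref{sec-obs} deduces boundary observability for the undamped Dirichlet string when $H>1/2$. Section \ref{sec-Lp} treats the $L^p$ setting.

\section{Statement of the main results}\label{sec-main}

Put $v=u_t$, $w=au_x$ and $U=(v,w,\eta_1,\eta_2,\zeta_1)$. Let $\cH_p=L^p(0,1)^2\times\mathbb C^3$, with norm $\|U\|_p=(pE_p)^{1/p}$, where
\[
E_p=\frac1p\int_0^1\big(|u_t|^p+a|u_x|^p\big)\,dx+\frac{a(1)}{p\beta_1}\big(|\eta_1|^p+\alpha_2|\eta_2|^p\big)+\frac{a(0)}{p\mu_1}|\zeta_1|^p.
\]
We omit the index when $p=2$. Since $u(t,x)-u_*=\eta_2(t)-\int_x^1u_x(t,\cdot)$, the energy $E_p$ controls $\max_x|u-u_*|^p$. System \eqref{sys} reads $\dot U=\cA U$, with
\[
\cA U=\Big(w'-qv,\ av',\ -\alpha_1\eta_1-\alpha_2\eta_2-\beta_1\frac{w(1)}{a(1)},\ \eta_1,\ -\gamma_1\zeta_1+\mu_1\frac{w(0)}{a(0)}\Big)
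\]
on the domain $\{v,w\in H^1(0,1),\ v(1)=\eta_1,\ v(0)=\zeta_1\}$. Integration by parts gives
\begin{equation}\label{diss}
-\re\langle\cA U,U\rangle=\int_0^1q|v|^2+\frac{a(1)\alpha_1}{\beta_1}|\eta_1|^2+\frac{a(0)\gamma_1}{\mu_1}|\zeta_1|^2.
\end{equation}
Let $\cA_0$ be obtained by setting $q,\alpha_1,\gamma_1$ to zero. It is skew-symmetric, and $I\pm\cA_0$ is onto by the Lax--Milgram theorem, for every continuous $a>0$. Hence $\cA$ is a bounded perturbation of a skew-adjoint operator. It has compact resolvent and generates a group $S(t)$ on $\cH$, contractive for $t\ge0$. The optimal uniform decay rate of strong solutions is
\[
m(t)=\sup\big\{\|S(t)U_0\|:\ U_0\in D(\cA),\ \|\cA U_0\|\le1\big\}.
\]

\begin{theorem}\label{thm1}
Assume (A1). Almost surely, the following holds for all coefficients satisfying (A2) and (A3).
\begin{itemize}
\item[(i)] If $H>1/2$, there are $C,\nu>0$ such that $E(t)\le Ce^{-\nu t}E(0)$ for all data in $\cH$ and all $t\ge0$.
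\item[(ii)] If $H=1/2$ and (A4) holds, then
\[
\lim_{t\to\infty}\frac{\log m(t)}{(\log t)^2}=-\frac4{\sigma^2\ell}.
\]
\item[(iii)] If $H<1/2$ and (A4) holds, there are $c,C>0$ such that, for large $t$,
\[
c\,(\log t)^{-\frac1{1-2H}}\le m(t)\le C\,(\log t)^{-\frac1{1-2H}}.
\]
\end{itemize}
In particular, under (A4) the system is exponentially stable if and only if $H>1/2$.
\end{theorem}

The constants $c,C,\nu$ depend on the sample, whereas the limit in (ii) does not. The proof bounds the resolvent from above and from below by transfer matrices. We then write the logarithmic growth of these matrices as a martingale plus a drift, with errors controlled on one event for a whole dyadic range of frequencies.

Our second result concerns the $L^p$ framework.

\begin{theorem}\label{thm2}
Assume (A1), let $1<p<\infty$, and set $H_p=\max\{1/p,1-1/p\}$. Almost surely, the following holds for all coefficients satisfying (A2) and (A3).
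\begin{itemize}
\item[(i)] If $H>H_p$, there are $C,\nu>0$ such that
\begin{equation}\label{decayp}
E_p(t)\le Ce^{-\nu t}E_p(0)\quad\text{for all data in }\cH\cap\cH_p\text{ and all }t\ge0.
\end{equation}
\item[(ii)] If $1/2<H<H_p$, then $E_p(t)/E_p(0)$ is unbounded over such data and $t\in[0,t_0]$, for every $t_0>0$.
\item[(iii)] If $H\le1/2$ and (A4) holds, then \eqref{decayp} fails for all $C,\nu>0$.
\end{itemize}
\end{theorem}

We do not decide the case $H=H_p$ for $p\ne2$. The difficulty in Theorem \ref{thm2} is that the Riemann invariants are coupled by the distribution $(\log a)'$. We show that this coupling, once integrated along characteristics, is a H\"older path of bounded operators on $L^p$ when $H>H_p$.

\section{Analysis in the $L^2$ setting: proof of Theorem \ref{thm1}}\label{sec-L2}

The first subsection is deterministic. The next two study the random transfer matrices, and the last one concludes.

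\subsection{Frequency domain estimates}

Here $a$ is any positive continuous function. Constants may depend on the coefficients and on the chosen intervals, but not on the frequency. Let $\Phi_\la(x,x')$ be the solution of
\begin{equation}\label{ode}
\partial_x\Phi_\la=\la J\Phi_\la,\qquad \Phi_\la(x',x')=I,\qquad J=\begin{pmatrix}0&1/a\\-1&0\end{pmatrix}.
\end{equation}
For real $\la$ this matrix is real with determinant one, so $\|\Phi_\la^{-1}\|=\|\Phi_\la\|\ge1$. For a compact interval $I$, set
\[
K_I(\la)=\max_{x,x'\in I}\|\Phi_\la(x,x')\|.
\]
We write $e_1,e_2$ for the canonical basis of $\R^2$.

If $(i\la-\cA)U=F$, then $Z=(v,iw)$ satisfies
\begin{equation}\label{Zeq}
Z'=\la JZ+(-F_2/a,\ iqv-iF_1).
\end{equation}
We record three consequences of \eqref{Zeq} that do not use the boundary conditions. First, the flux $j=\re(v\bar w)=-\im(Z_1\bar Z_2)$ satisfies
\begin{equation}\label{flux}
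j'=q|v|^2-\re\big(v\bar F_1+w\bar F_2/a\big).
\end{equation}
Second, by variation of constants, for every $x_0\in I$,
\begin{equation}\label{vc}
\max_I|Z|\le CK_I(\la)\big(|Z(x_0)|+\|\sqrt q\,v\|_{L^2}+\|F\|\big).
\end{equation}
Third, for $\omega'\Subset\omega$ and $\la\ge1$,
\begin{equation}\label{int}
\|Z\|_{L^2(\omega')}\le C\big(\|\sqrt q\,v\|_{L^2}+\|F\|\big).
\end{equation}
To prove \eqref{int}, take a real $\chi\in C_c^\infty(\omega)$ equal to one on $\omega'$. The imaginary part of $\int(\chi^2v\bar w)'=0$ reads
\[
\la\int\chi^2\frac{|w|^2}a=\la\int\chi^2|v|^2+\im\int\Big(\chi^2\frac{F_2\bar w}a+\chi^2v\bar F_1-2\chi\chi'v\bar w\Big),
\]
and Young's inequality concludes.

\begin{lemma}\label{lem-up}
The imaginary axis lies in the resolvent set of $\cA$, and for $\la\ge1$,
\begin{equation}\label{up1}
\|(i\la-\cA)^{-1}\|\le C\la^2K_{[0,1]}(\la)^2.
\end{equation}
This holds for every bounded $q\ge0$. Under (A2), for every small $d>0$,
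\begin{equation}\label{up2}
\|(i\la-\cA)^{-1}\|\le C_d\max\big\{K_{[0,x_-+2d]}(\la),K_{[x_+-2d,1]}(\la)\big\}^2.
\end{equation}
\end{lemma}

\begin{proof}
If $\cA U=i\la U$ with $\la\in\R$, then \eqref{diss} gives $\eta_1=\zeta_1=0$. The equation for $\zeta_1$ gives $w(0)=0$, hence $Z=0$. The equation for $\eta_1$ then gives $\eta_2=0$. The first assertion follows because the resolvent is compact.

Let $(i\la-\cA)U=F$ and $Q^2=\|F\|\|U\|+\|F\|^2$. By \eqref{diss} and $i\la\eta_2=\eta_1+F_4$,
\[
\|\sqrt q\,v\|_{L^2}+|\eta_1|+|\eta_2|+|\zeta_1|\le CQ.
\]
The equation for $\zeta_1$ gives $|Z(0)|\le C\la Q$. By \eqref{vc}, $\|U\|\le C\la K_{[0,1]}Q$, which implies \eqref{up1}. For \eqref{up2}, apply \eqref{int} with $\omega'=(x_-+d,x_+-d)$. Each of the two intervals in \eqref{up2} then contains a point where $|Z|\le C_dQ$, and we use \eqref{vc} on each of them.
\end{proof}

Set $\cR(s)=\max_{|\la|\le s}\|(i\la-\cA)^{-1}\|$. By conjugation, only $\la\ge0$ matters. The next lemma says that two barriers which are opaque at most frequencies trap energy between them.

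\begin{lemma}\label{lem-bar}
Let $x_0<x_1<x_2<x_3$, with $q=0$ on $(x_0,x_3)$. There is $c>0$ with the following property for all large $N$ and all $K\ge1$. If
\[
\min\big\{\|\Phi_\la(x_1,x_0)\|,\|\Phi_\la(x_3,x_2)\|\big\}\ge K
\]
for all $\la\in[N,2N]$ outside a set of measure at most $1/K$, then $\cR(2N)^2\ge cKN^{-3}$.
\end{lemma}

\begin{proof}
Choose a constant $a_0>0$ and a nonzero $\chi\in C_c^\infty(x_1,x_2)$ with $|a/a_0-1|\le1/100$ on its support. Let $\la_0=3N/2$ and
\[
F=\chi e^{i\la_0x/\sqrt{a_0}}(1,\sqrt{a_0},0,0,0),
\]
with $\chi$ normalized so that $\|F\|=1$. Then $\|(\cA-i\la_0)F\|\le N/40$ for large $N$.

The function $h(z)=\re\langle(z-\cA)^{-1}F,F\rangle$ is harmonic and nonnegative for $\re z>0$. It is continuous up to the axis, and $Lh(L)\to1$ as $L\to+\infty$. By the Herglotz representation,
\[
Lh(L+i\la_0)=\frac1\pi\int_\R\frac{L^2\,h(i\la)}{L^2+(\la-\la_0)^2}\,d\la,\qquad\frac1\pi\int_\R h(i\la)\,d\la=1.
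\]
For $L=N/10$, the left side of the first identity is at least $1-\|(\cA-i\la_0)F\|/L\ge3/4$. Frequencies outside $[N,2N]$ contribute at most $1/26$. Thus
\begin{equation}\label{mass}
\int_N^{2N}h(i\la)\,d\la\ge\pi/2.
\end{equation}

Let $U=(i\la-\cA)^{-1}F$ with $\la\in[N,2N]$. By \eqref{flux}, $h(i\la)=j(x_1)-j(x_2)$. By \eqref{Zeq}, $\max|Z|\le CN\cR(2N)$. Write $\Phi_\la(x_1,x_0)=O_1\operatorname{diag}(k,1/k)O_2$, with rotations $O_1,O_2$ and $k=\|\Phi_\la(x_1,x_0)\|$. Each factor preserves $\im(Z_1\bar Z_2)$. If $O_2Z(x_0)=(z_1,z_2)$, then $k|z_1|\le|Z(x_1)|$ and $|z_2|\le|Z(x_0)|$. Hence
\[
|j(x_1)|\le|Z(x_0)||Z(x_1)|/k.
\]
The same argument applies to $j(x_2)$. So $h(i\la)\le CN^2\cR(2N)^2/K$ outside the exceptional set, while $h(i\la)\le\cR(2N)$ on it. Insert these bounds in \eqref{mass} and use $\cR(2N)\ge\cR(0)>0$.
\end{proof}

For $H=1/2$ we need a lower bound with exactly the power appearing in \eqref{up2}.

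\begin{lemma}\label{lem-end}
Assume (A2), $x_-=\ell>0$, and $q=0$ on $(0,\ell)$. For small $d>0$ and $\la\ge1$, put $K=\max\{K_{[0,d]}(\la),K_{[\ell,\ell+d]}(\la)\}$. Then
\[
\|(i\la-\cA)^{-1}\|^{-1}\le C_d\big(K^4|\Phi_\la(\ell,0)e_2|^2+K^2/\la\big).
\]
The symmetric statement holds at the right end, with $\Phi_\la(1-\ell,1)e_2$.
\end{lemma}

\begin{proof}
Let $Z=(v,iw)$ be a nonzero solution of \eqref{Zeq} with $F=0$ that satisfies the right boundary condition
\[
\big(i\la+\alpha_1+\alpha_2/(i\la)\big)v(1)+\beta_1w(1)/a(1)=0.
\]
Then $j(1)\le0$, so \eqref{flux} gives $\|\sqrt q\,v\|_{L^2}^2\le|Z_1(0)||Z_2(0)|$. By \eqref{int} on $(\ell+d/2,\ell+d)$ and \eqref{vc},
\[
0<|Z(\ell)|^2\le C_dK^2|Z_1(0)||Z_2(0)|.
\]
The Wronskian of $Z$ and $\Phi_\la(\cdot,0)e_2$ is constant on $[0,\ell]$, so $|Z_1(0)|\le|\Phi_\la(\ell,0)e_2||Z(\ell)|$. We may therefore normalize $Z$ so that
\[
Z(0)=(z_0,1),\qquad|z_0|\le C_dK^2|\Phi_\la(\ell,0)e_2|^2.
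\]
The left boundary condition holds for the value $(z_1,1)$ at $x=0$, where $z_1=-i\mu_1/(a(0)(i\la+\gamma_1))=O(1/\la)$. Take a smooth $\chi$ supported in $[0,d/2)$ with $\chi(0)=1$. The function
\[
Z+(z_1-z_0)\chi\,\Phi_\la(\cdot,0)e_1,
\]
completed by its boundary values and by $\eta_2=\eta_1/(i\la)$, defines $U\in D(\cA)$ with $\|(i\la-\cA)U\|\le C_dK|z_1-z_0|$. On $(d/2,d)$ it equals $Z$, and $|Z|\ge1/K$ there. Hence $\|U\|\ge c_d/K$, which proves the estimate.

We used only that one boundary condition is dissipative and that the other has the form $Z_1=O(1/\la)Z_2$. Both ends have both properties.
\end{proof}

\subsection{Martingale representation of the transfer matrices}\label{sec-mart}

From now on (A1) holds and $N$ is a power of $2$. We set
\[
\Lambda=N^{1-2H},\qquad\Omega_R=\Big\{\max_{[0,1]}|X|\le R\Big\}.
\]
The events $\Omega_R$, $R\in\mathbb N$, exhaust the probability space. We therefore fix $R$ and let constants depend on it. The notation $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$.

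We realize $X$ on $\R$ by the formula of \cite{MVN},
\[
X(x)=C_H\int_\R\big((x-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,dW_0(s),
\]
where $W_0$ is a two-sided Brownian motion. Martingales refer to the filtration generated by the past increments of $W_0$. A continuous local martingale starting at zero satisfies
\begin{equation}\label{bern}
\PP\big(\sup M\ge y,\ \langle M\rangle\le V\big)\le e^{-y^2/(2V)};
\end{equation}
see \cite{RY}. Fernique's theorem, the Gaussian zero-one law and the equivalence of moments in a fixed Wiener chaos can be found in \cite{Bog}.

\begin{lemma}\label{lem-mart}
Fix $0\le s<t\le1$. There are events $G_N$, with $\PP(G_N^c)=O(N^{-\infty})$, such that the following holds for large $N$. For every $\la\in[N,2N]$ and $e\in\{e_1,e_2\}$,
\[
\log|\Phi_\la(x,s)e|=M(x)+D(x),\qquad s\le x\le t,
\]
where $M$ is a continuous local martingale with $M(s)=0$. Almost surely on $G_N\cap\Omega_R$,
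\[
\langle M\rangle_t\le C\Lambda,\qquad\max|D|\le C(1+\Lambda),\qquad\text{and}\quad D(t)\ge c\Lambda\ \text{ if }H<1/2.
\]
The events $G_N$ and the constants $c,C>0$ do not depend on $\la$.
\end{lemma}

\begin{proof}
Put $Z=\Phi_\la(\cdot,s)e$. Suppose first that $H=1/2$. Then $z=a^{1/4}Z_1-ia^{-1/4}Z_2=re^{i\theta}$ solves the Stratonovich equation $dz=i\la a^{-1/2}z\,dx+\frac\sigma4\bar z\circ dX$. In It\^o form,
\begin{equation}\label{sde}
d\log r=\tfrac\sigma4\cos2\theta\,dX+O(1)\,dx,\qquad d\theta=\la a^{-1/2}dx-\tfrac\sigma4\sin2\theta\,dX+O(1)\,dx.
\end{equation}
The lemma holds with $M=\frac\sigma4\int_s^x\cos2\theta\,dX$ and $G_N$ the whole space.

Now let $H\ne1/2$. We smooth $X$ at the scale of the wavelength and use a corrector, in the spirit of Gordin \cite{Gor} and of the perturbed test function method \cite{FGPS}.

\emph{Step 1: smoothing.} Let $X_N(x)=N\int_0^\infty e^{-Nu}X(x-u)\,du$, so that $X_N'=N(X-X_N)$. We use the variable $y=Nx$, and put $\eps=N^{-H}$ and $W(y)=N^{1/2}W_0(y/N)$. Then $X-X_N=\eps Y$, where
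\[
Y(y)=\int_{-\infty}^yk(y-y')\,dW(y'),\qquad k(y)=C_H\int_0^\infty e^{-u}\big(y^{H-1/2}-(y-u)_+^{H-1/2}\big)\,du.
\]
The process $Y$ is stationary and its law does not depend on $N$. We have $k(y)=O(y^{H-1/2})$ near zero and $k^{(j)}(y)=O(y^{H-3/2-j})$ at infinity. The Laplace transform of $k$ is $C_H'z^{1/2-H}/(1+z)$, with $C_H'=C_H\Gamma(H+\frac12)>0$.

Set $a_N=e^{\sigma X_N}$ and
\[
n=\frac\la N\,a_N^{-1/2},\qquad b=b(n)=\frac\sigma4(1+2in),\qquad P_1=a_N^{1/4}Z_1,\qquad P_2=a_N^{-1/4}Z_2.
\]
With primes now denoting $d/dy$, equation \eqref{ode} becomes
\[
P_1'=\tfrac\sigma4\eps YP_1+ne^{-\sigma\eps Y}P_2,\qquad P_2'=-\tfrac\sigma4\eps YP_2-nP_1,\qquad n'=-\tfrac\sigma2\eps Yn.
\]
Write $P_1-iP_2=re^{i\theta}$. The processes $n,r,\theta$ are adapted and $C^1$. As long as $n$ and $\eps Y$ stay bounded,
\begin{equation}\label{prufer}
\begin{aligned}
(\log r)'&=\eps Y\re(be^{-2i\theta})-\tfrac14\sigma^2n\eps^2Y^2\sin2\theta+O(\eps^3|Y|^3),\\
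\theta'&=n+\eps Y\big(\im(be^{-2i\theta})-\tfrac12\sigma n\big)+O(\eps^2Y^2).
\end{aligned}
\end{equation}

\emph{Step 2: the corrector.} For a parameter $n>0$, define
\[
\kappa(y,n)=\int_0^\infty k(y+u)e^{-2inu}\,du,\qquad g(y,n)=\int_{-\infty}^y\kappa(y-y',n)\,dW(y'),
\]
the first integral being improper. Repeated integration by parts on $u\ge1$ gives
\[
|\partial_n^j\kappa(y,n)|\le C_j(1+y)^{H-3/2},
\]
locally uniformly in $n$. So $g$ is a Gaussian field, stationary and continuous in $y$, and smooth in $n$. Put $\kappa_0(n)=\kappa(0,n)$. Since $\partial_y\kappa=2in\kappa-k$, the stochastic Fubini theorem gives
\[
d_yg=\kappa_0\,dW+(2ing-Y)\,dy.
\]
In particular $g-\kappa_0W$ is $C^1$ in $(y,n)$, and we may substitute $n=n(y)$. For any adapted $C^1$ phase $\theta$, the product rule yields
\begin{equation}\label{corr}
bYe^{-2i\theta}dy=b\kappa_0e^{-2i\theta}dW-d\big(bge^{-2i\theta}\big)+e^{-2i\theta}\big(n'\partial_n(bg)-2ibg(\theta'-n)\big)\,dy.
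\end{equation}
Moreover $\partial_y|\kappa|^2=-2k\re\kappa$. Hence, for fixed $n$,
\begin{equation}\label{mean}
|b|^2\re\EE(gY)=|b|^2\int_0^\infty k\re\kappa=\frac12|b\kappa_0|^2=\frac{(\sigma C_H')^2}{32}(2n)^{1-2H}>0.
\end{equation}

\emph{Step 3: the event $G_N$.} Let $\delta=\min\{H,|1-2H|\}/100$ and $\cN=[e^{-\sigma(R+1)/2},2e^{\sigma(R+1)/2}]$. We require
\begin{equation}\label{G1}
|Y|+|g|+|\partial_ng|+|\partial_n^2g|\le N^\delta\quad\text{on }[0,N]\times\cN.
\end{equation}
By stationarity and Fernique's theorem, this fails with probability $O(N^{-\infty})$; the same is true for any other $\delta>0$. On $\Omega_R$ it implies $n(y)\in\cN$ for all $\la\in[N,2N]$.

When $H<1/2$ we impose a second condition. Let $L=N^{H/4}$. For each block $[y_0,y_0+L]\subset[0,N]$ with $y_0\in L\mathbb Z$, each $Q\in\{Y^2,Yg,Y\partial_ng\}$ and each $j\in\{0,2,4\}$, we require
\begin{equation}\label{G2}
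\sup_{n\in\cN}|\Psi(n)|\le N^\delta L^{1/2},\qquad\Psi(n)=\int_0^L(Q-\EE Q)(y_0+y,n)\,e^{-ijny}\,dy.
\end{equation}
For $H<1/2$ the kernels $k$ and $\partial_n^j\kappa$ belong to $L^1\cap L^2$. By Wick's formula, $Q$ and $\partial_nQ$ have integrable covariances. Thus $\EE|\Psi|^2\le CL$ and $\EE|\partial_n\Psi|^2\le CL^3$. Both variables lie in the second Wiener chaos. Consequently, for every $l\ge2$,
\[
\EE\sup_\cN|\Psi|^l\le C_l\int_\cN\EE\big(|\Psi|^l+|\Psi|^{l-1}|\partial_n\Psi|\big)\,dn\le C_lL^{l/2+1}.
\]
By Markov's inequality and a union bound, \eqref{G2} also fails with probability $O(N^{-\infty})$. Let $G_N$ be the event where these requirements hold. It does not involve $\la$.

\emph{Step 4: conclusion.} Define $dM=\eps\re(b\kappa_0e^{-2i\theta})\,dW$, and work on $G_N\cap\Omega_R$. Then $\langle M\rangle\le C\eps^2N=C\Lambda$. Insert \eqref{corr} in \eqref{prufer} and use
\[
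-2ibe^{-2i\theta}\im(be^{-2i\theta})=|b|^2-b^2e^{-4i\theta}.
\]
We obtain
\begin{equation}\label{expan}
\begin{aligned}
d\log r={}&dM-\eps\,d\re\big(bge^{-2i\theta}\big)\\
&+\eps^2\re\big(|b|^2gY+Q_2e^{-2i\theta}+Q_4e^{-4i\theta}\big)\,dy+O(\eps^3N^{3\delta})\,dy.
\end{aligned}
\end{equation}
Here $Q_2$ and $Q_4$ are linear combinations of $Y^2$, $Yg$ and $Y\partial_ng$, with coefficients smooth in $n$. The exact differential contributes $o(1)$, the last term contributes $o(\Lambda)$, and $\log r=\log|Z|+O(1)$. If $H>1/2$, the term of order $\eps^2$ contributes $O(\Lambda N^{2\delta})=o(1)$, which finishes this case.

Let $H<1/2$. On a block $[y_0,y_0+L]$ we have
\[
n(y)=n(y_0)+O(\eps LN^\delta),\qquad\theta(y)=\theta(y_0)+n(y_0)(y-y_0)+O(\eps L^2N^\delta).
\]
In the integral over this block of the coefficient of $\eps^2$ in \eqref{expan}, freeze $n$ and replace $\theta$ by the affine function. The error is $O(\eps L^3N^{3\delta})=o(L)$. By \eqref{G2}, replacing each $Q$ by its mean costs $O(N^\delta L^{1/2})=o(L)$. The oscillating terms then integrate to $O(1)$. By \eqref{mean}, the remaining term lies between $cL$ and $CL$. Incomplete blocks contribute $O(LN^{2\delta})=o(N)$. Summing over the blocks and multiplying by $\eps^2$ proves the assertions on $D$.
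\end{proof}

In the Brownian case, distant frequencies give almost orthogonal martingales.

\begin{lemma}\label{lem-cov}
Let $H=1/2$ and $\la\ne\la'$ in $[N,2N]$, and let $M_\la,M_{\la'}$ be the corresponding martingales. On $\Omega_R$, outside an event whose probability is $O(N^{-\infty})$ uniformly in $\la,\la'$, we have for all $x\in[s,t]$
\[
\Big|\langle M_\la\rangle_x-\frac{\sigma^2}{32}(x-s)\Big|\le\frac{C\log N}N,\qquad|\langle M_\la,M_{\la'}\rangle_x|\le\frac{C\log N}{|\la-\la'|}.
\]
\end{lemma}

\begin{proof}
Allow $\la=\la'$ and put $\psi_\pm=2(\theta_\la\pm\theta_{\la'})$. Then
\[
d\langle M_\la,M_{\la'}\rangle=\frac{\sigma^2}{32}(\cos\psi_++\cos\psi_-)\,dx.
\]
By \eqref{sde} and It\^o's formula,
\[
d\big(a^{1/2}e^{i\psi_\pm}\big)=2i(\la\pm\la')e^{i\psi_\pm}dx+O(a^{1/2})\,dX+O(a^{1/2})\,dx.
\]
By \eqref{bern}, on $\Omega_R$ the stochastic integral stays below $\log N$ in modulus, except with probability $O(N^{-\infty})$. Divide by $\la\pm\la'$ whenever this number is nonzero.
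\end{proof}

\subsection{Almost sure estimates}

\begin{proposition}\label{pro-as}
The following statements hold almost surely.
\begin{itemize}
\item[(a)] If $H\ne1/2$, then $\log K_{[0,1]}(\la)\le C(1+\la^{1-2H})$ for all $\la\ge1$, with a random constant $C$.
\item[(b)] If $H=1/2$, then for every compact interval $I\subset[0,1]$,
\[
\limsup_{\la\to\infty}\frac{\log K_I(\la)}{\sqrt{\log\la}}\le\frac\sigma4\sqrt{|I|}.
\]
\item[(c)] If $H=1/2$, then for every $\ell\in(0,1]$,
\[
\limsup_{N\to\infty}\ \min_{\la\in[N,2N]}\frac{\log|\Phi_\la(\ell,0)e_2|}{\sqrt{\log N}}\le-\frac\sigma4\sqrt\ell.
\]
\item[(d)] If $H<1/2$ and $s<t$ are rational, there is $c>0$ such that, for large $N$, the set of $\la\in[N,2N]$ with $\|\Phi_\la(t,s)\|<e^{c\Lambda}$ has measure at most $e^{-c\Lambda}$.
\end{itemize}
\end{proposition}

\begin{proof}
By the Borel--Cantelli lemma, $G_N$ holds for all large $N$. Write $\PP_N$ for the restriction of $\PP$ to $G_N\cap\Omega_R$.

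\emph{Proof of (a) and (b).} Fix $s<t$ and let $k_{s,t}(\la)=\max_{x\in[s,t]}\|\Phi_\la(x,s)\|$. The matrix $P=\Phi_\la(\cdot,s)^{-1}\Phi_{\la'}(\cdot,s)$ solves $P'=(\la'-\la)\Phi_\la^{-1}J\Phi_\la P$. By Gronwall's inequality, on $\Omega_R$,
\[
k_{s,t}(\la')\ge\tfrac12k_{s,t}(\la)\quad\text{if }|\la'-\la|\le c\,k_{s,t}(\la)^{-2}.
\]
Suppose that $\max_{[N,2N]}k_{s,t}\ge K\ge1$. Either $k_{s,t}\ge K$ on all of $[N,2N]$, or it takes the value $K$ there. In both cases it is at least $K/2$ on a subset of measure at least $cK^{-2}$. Fubini's theorem gives
\begin{equation}\label{fub}
\PP_N\Big(\max_{[N,2N]}k_{s,t}\ge K\Big)\le CNK^2\sup_{\la\in[N,2N]}\PP_N\big(k_{s,t}(\la)\ge K/2\big).
\end{equation}

For (a), take $\log K=A(1+\Lambda)$ with $A$ large. By Lemma \ref{lem-mart} and \eqref{bern}, the right side of \eqref{fub} is at most
\[
CN\exp\big(2A(1+\Lambda)-cA^2(1+\Lambda)^2/\Lambda\big)\le CN\exp\big(-N^{|1-2H|}\big).
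\]
This is summable over dyadic $N$. Since $K_{[0,1]}\le k_{0,1}^2$, (a) follows.

For (b), take $\log K=(1+\delta)\frac\sigma4\sqrt{(t-s)\log N}$ with $\delta>0$. By Lemmas \ref{lem-mart} and \ref{lem-cov} and \eqref{bern}, the right side of \eqref{fub} is at most $N^{1-(1+\delta)^2+o(1)}$. This proves (b) with $k_{s,t}$ in place of $K_{[s,t]}$. Now divide $[s,t]$ into equal intervals $[s_j,s_{j+1}]$. Then
\[
K_{[s,t]}\le\max_j\,k_{s_j,t}\,k_{s_j,s_{j+1}}.
\]
Letting the mesh tend to zero gives (b) for all intervals with rational ends. The general case follows by monotonicity in $I$.

\emph{Proof of (c).} By (b), it suffices to treat rational $\ell$. We use the truncated second moment method. Fix $\delta\in(0,1)$ and set
\[
V=\frac{\sigma^2\ell}{32},\qquad N_1=\lfloor N^{1-\delta}\rfloor,\qquad\la_j=N+jN^\delta\quad(1\le j\le N_1).
\]
Let $M_j$ be the martingale associated with $\la_j$, $s=0$ and $e=e_2$. Stop all these martingales when one of the quantities
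\[
\big|\langle M_j,M_k\rangle_x-\mathbf1_{j=k}\,\sigma^2x/32\big|
\]
first reaches $N^{-\delta/2}$. Continue them by independent Brownian motions of variance $\sigma^2/32$ per unit length, on an enlarged probability space. By Lemma \ref{lem-cov}, this changes nothing on $\Omega_R$, except with probability $O(N^{-\infty})$. The modified martingales always satisfy
\[
|\langle M_j,M_k\rangle_\ell-\mathbf1_{j=k}V|\le N^{-\delta/2}.
\]

Let $\vartheta=(1-\delta)\sqrt{2\log N_1/V}$ and define
\[
\mathcal E_j=e^{-\vartheta M_j(\ell)-\vartheta^2\langle M_j\rangle_\ell/2},\qquad A_j=\{|M_j(\ell)+\vartheta V|\le\delta\vartheta V\},\qquad\Sigma=\sum_j\mathcal E_j\mathbf1_{A_j}.
\]
By Girsanov's theorem, $M_j+\vartheta\langle M_j\rangle$ is a martingale under $\mathcal E_j\,d\PP$, with the same bracket. So \eqref{bern} gives $\EE(\mathcal E_j\mathbf1_{A_j})\ge1-2e^{-\delta^2\vartheta^2V/4}$ for large $N$. Therefore $\EE\Sigma\ge N_1(1-CN^{-c})$.

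For $j\ne k$, the product $\mathcal E_j\mathcal E_k$ is an exponential martingale at $\ell$ times $e^{\vartheta^2\langle M_j,M_k\rangle_\ell}$. Its mean is thus at most $1+CN^{-c}$. On $A_j$ we have $\mathcal E_j\le CN_1^{(1-\delta)^2(1+2\delta)}$, and this exponent is less than one. Hence $\EE\Sigma^2\le N_1^2(1+CN^{-c})$, and
\[
\PP(\Sigma>0)\ge(\EE\Sigma)^2/\EE\Sigma^2\ge1-CN^{-c}.
\]
By the Borel--Cantelli lemma, almost surely on $\Omega_R$, for every large $N$ there is $j$ with
\[
M_j(\ell)\le-(1-\delta)^2\sqrt{2V\log N_1}.
\]
Since $\sqrt{2V}=\sigma\sqrt\ell/4$ and $D$ is bounded, (c) follows as $\delta\to0$.

\emph{Proof of (d).} By Lemma \ref{lem-mart} and \eqref{bern} applied to $-M$, there is $c>0$ such that
\[
\PP_N\big(\|\Phi_\la(t,s)\|<e^{c\Lambda}\big)\le e^{-2c\Lambda}\quad\text{for all }\la\in[N,2N].
\]
By Fubini's theorem and Markov's inequality, the measure in (d) exceeds $e^{-c\Lambda}$ with $\PP_N$-probability at most $Ne^{-c\Lambda}$. This is summable.
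\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We use two results on a contraction semigroup in a Hilbert space whose generator has no spectrum on $i\R$. By \cite{Hua,Pru}, it is exponentially stable if and only if $\cR$ is bounded. By \cite[Theorem 1.5]{BD}, for large $t$,
\begin{equation}\label{BD}
m(t)\le\frac C{\cR_{\log}^{-1}(t/C)},\qquad\cR_{\log}(s)=\cR(s)\big(\log(1+\cR(s))+\log(1+s)\big).
\end{equation}
In the other direction, for $t\ge1$,
\begin{equation}\label{low}
\cR(s)\ge2t\quad\Longrightarrow\quad m(t)\ge\frac1{2(s+1)}.
\end{equation}
Indeed, there are $|\la|\le s$ and a unit vector $U$ with $\|(i\la-\cA)U\|\le1/(2t)$. Then $\|\cA U\|\le s+1$, and Duhamel's formula gives $\|S(t)U\|\ge1/2$.

Let $H>1/2$. By \eqref{up2} and Proposition \ref{pro-as}(a), $\cR$ is bounded. This proves (i).

Let $H=1/2$. We claim that
\begin{equation}\label{Rhalf}
\log\cR(s)=\Big(\frac\sigma2+o(1)\Big)\sqrt{\ell\log s}.
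\end{equation}
The upper bound follows from \eqref{up2} and Proposition \ref{pro-as}(b), by letting $d\to0$. If $\ell=x_-$, then Lemma \ref{lem-end} and Proposition \ref{pro-as}(b),(c) give
\[
\log\cR(2N)\ge\frac\sigma2\big(\sqrt\ell-2\sqrt d-o(1)\big)\sqrt{\log N},
\]
which yields the lower bound. If $\ell=1-x_+$, note that $\tilde X(x)=X(1-x)-X(1)$ is a Brownian motion and that $a(1-x)=a(1)e^{\sigma\tilde X(x)}$. The factor $a(1)$ only multiplies the frequency and $Z_2$ by $\sqrt{a(1)}$ in \eqref{ode}. We apply (c) to $\tilde X$ and use Lemma \ref{lem-end} at the right end. This proves \eqref{Rhalf}. The function $\log\cR_{\log}$ has the same asymptotics, so (ii) follows from \eqref{BD} and \eqref{low}.

Let $H<1/2$. By \eqref{up1} and Proposition \ref{pro-as}(a), $\log\cR(s)\le Cs^{1-2H}$ for large $s$. Choose rational points $x_0<\dots<x_3$ in an undamped interval. Lemma \ref{lem-bar} and Proposition \ref{pro-as}(d) give $\log\cR(s)\ge cs^{1-2H}$ for large $s$. Now (iii) follows from \eqref{BD} and \eqref{low}.

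The almost sure events used here depend only on $X$. The proof is complete. \qed

\begin{remark}
The proof of (iii) uses only that $q\ge0$ is bounded and vanishes on some interval. In particular it covers $q\equiv0$. Thus, for $H<1/2$, localized in-domain damping does not improve the order of decay given by the Wentzell conditions alone.
\end{remark}

\section{Observability of a related system}\label{sec-obs}

The same bound on the transfer matrices gives, for $H>1/2$, the observability inequality studied in \cite{CZ,FZ}. Let
\[
\tau(x)=\int_0^xa^{-1/2},\qquad\tau_1=\tau(1),
\]
be the travel time.

\begin{proposition}\label{pro-obs}
Assume (A1) with $H>1/2$. Almost surely, for every $T>2\tau_1$ there is $C>0$ such that all strong solutions of $u_{tt}=(au_x)_x$, $u(t,0)=u(t,1)=0$, satisfy
\[
\int_0^1\big(|u_t|^2+a|u_x|^2\big)(0,x)\,dx\le C\int_0^T|u_x(t,0)|^2\,dt.
\]
\end{proposition}

\begin{proof}
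The function $\la\mapsto\Phi_\la(x,0)$ is entire of exponential type at most $\tau_1$. To see this, apply Gronwall's inequality to $\tilde a^{1/2}|Z_1|^2+\tilde a^{-1/2}|Z_2|^2$, with $\tilde a$ smooth and uniformly close to $a$. By Proposition \ref{pro-as}(a), this function is bounded on $\R$, uniformly in $x$. By the Paley--Wiener theorem, it is the Fourier transform of a distribution supported in $[-\tau_1,\tau_1]$. Convolution with this distribution is bounded on $L^2(\R)$, uniformly in $x$.

For a finite sum of modes, this convolution maps $Z(\cdot,0)$ to $Z(\cdot,x)$, where $Z=(u_t,iau_x)$. Hence
\[
\|Z(\cdot,x)\|_{L^2(\tau_1,T-\tau_1)}\le C\|Z(\cdot,0)\|_{L^2(0,T)}.
\]
Square, integrate in $x$ and use conservation of energy. The general case follows by density.
\end{proof}

\section{Analysis in the $L^p$ setting: proof of Theorem \ref{thm2}}\label{sec-Lp}

In the first two subsections $H>1/2$, and $0<\delta<H-1/2$ is arbitrarily small. Define $f$ on $[0,\tau_1]$ by $f(\tau(x))=\frac14\log a(x)$. We extend $f$, and $q$ viewed as a function of $s=\tau(x)$, to even functions on $\T=\R/2\tau_1\mathbb Z$. Almost surely $f\in C^{H-\delta}(\T)$. Integrals of $C^1$ functions against $df$ are defined by integration by parts.

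\subsection{Oscillatory integrals of the coefficient}

\begin{lemma}\label{lem-osc}
Almost surely there is $C$ such that, for all $|\xi|\ge1$ and all intervals $I$ of length at most $2$,
\begin{equation}\label{osc}
\Big|\int_Ie^{i\xi s}\,df(s)\Big|\le C|\xi|^{1/2-H+\delta}|I|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry it suffices to estimate $\mathcal I=\frac\sigma4\int_Ie^{-2i\la\tau}dX$ for $I\subset[0,1]$ and $\la\in[N,2N]$. If $N$ is bounded or $|I|\le1/N$, H\"older continuity gives the result. Otherwise we use the notation of Lemma \ref{lem-mart}, and work on the event \eqref{G1} with $\delta/2$ in place of $\delta$.

Take $\theta(y)=\la\tau(y/N)$. This phase is adapted, and $\theta'=ne^{-\sigma\eps Y/2}$. Write $dX=\eps Y\,dy+\eps\,dY$ and integrate the second term by parts. Then apply \eqref{corr}. This gives
\[
\mathcal I=\eps\int_{NI}bYe^{-2i\theta}dy+O(\varrho)=\eps\int_{NI}b\kappa_0e^{-2i\theta}dW+O(\varrho),
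\]
where
\[
\varrho=N^\delta(\eps+\Lambda|I|)\le2N^\delta(\Lambda|I|)^{1/2}.
\]
The real and imaginary parts of the stochastic integral have brackets at most $C\Lambda|I|$. By \eqref{bern}, on $\Omega_R$ we get $|\mathcal I|\le CN^\delta(\Lambda|I|)^{1/2}$, except with probability $O(N^{-\infty})$.

Take a union bound over $\la$ and the end points of $I$ in a grid of mesh $N^{-10}$, and apply the Borel--Cantelli lemma. Finally, $\mathcal I$ is Lipschitz in $\la$ and $\frac12$-H\"older in the end points, with constants $O(N)$. So the bound extends off the grid.
\end{proof}

\subsection{The Dirichlet system and the Riemann invariants}

Let $S_D(t)$ be the $L^2$ semigroup of the system
\[
v_t=w_x-qv,\qquad w_t=av_x,\qquad v(t,0)=v(t,1)=0.
\]
We gather its two Riemann invariants into one function on $\T$:
\[
\rho(s)=e^fv+e^{-f}w,\qquad\rho(-s)=-e^fv+e^{-f}w,\qquad s=\tau(x)\in(0,\tau_1).
\]
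This identification is an isomorphism for every $L^p$ norm. When $f$ is smooth, the system becomes
\begin{equation}\label{unf}
\rho_t=\rho_s-\frac q2\rho+\Big(f'+\frac q2\Big)\mathcal P\rho,\qquad(\mathcal P\rho)(s)=\rho(-s).
\end{equation}
Let $G(t)\rho=\rho(\cdot+t)$. For smooth $\phi$ on $\T$, put $B_\phi(t)=\int_0^tG(-t')\,\phi'\mathcal P\,G(t')\,dt'$. Explicitly,
\begin{equation}\label{B}
(B_\phi(t)\rho)(s)=\frac12\int_{0<s+y<2t}\phi'\Big(\frac{s-y}2\Big)\rho(y)\,dy.
\end{equation}
Let $f=\sum_Nf_N$ be a Littlewood--Paley decomposition into real even pieces. For $N\ge2$, the frequencies of $f_N$ satisfy $N/2\le|\xi|\le2N$. We have $\|f_N'\|_\infty\le CN^{1-H+\delta}$.

\begin{lemma}\label{lem-B}
For $T>0$ and $H_p\le\gamma<1$, the norm of $B_{f_N}$ in $C^\gamma([0,T];\mathcal L(L^p(\T)))$ is at most $CN^{\gamma-H+\delta}$.
\end{lemma}

\begin{proof}
Since $B_\phi(t+h)-B_\phi(t)=G(-t)B_\phi(h)G(t)$, it suffices to bound $B_{f_N}(h)$ for $h\le1$. On every $L^p$, including $p=1$ and $p=\infty$, its norm is at most $CN^{\delta-H}Nh$. We claim that
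\begin{equation}\label{BL2}
\|B_{f_N}(h)\|_{\mathcal L(L^2)}\le CN^{\delta-H}(Nh)^{1/2}.
\end{equation}
The Riesz--Thorin theorem then gives the bound $CN^{\delta-H}\min\{Nh,(Nh)^{H_p}\}$ on $L^p$, which implies the lemma.

To prove \eqref{BL2}, we may assume $Nh\ge1$ and $N\ge4$. First, for $1/N\le|I|\le2$,
\begin{equation}\label{oscN}
\sup_{\xi\in\R}\Big|\int_Ie^{i\xi s}f_N'(s)\,ds\Big|\le CN^{\delta-H}(N|I|)^{1/2}.
\end{equation}
For $|\xi|\ge N/4$ this follows from \eqref{osc}, because $f_N$ is the convolution of $f$ with a kernel of bounded $L^1$ norm. For $|\xi|<N/4$, the integrand has no frequency in $(-N/4,N/4)$. It thus has a primitive bounded by $C\|f_N'\|_\infty/N$.

The kernel in \eqref{B} is supported in a strip of bounded width, so it suffices to bound the same operator on $L^2(\R)$. As in the Christ--Kiselev argument \cite{CK}, partition the strip $\{0<s+y<2h\}$ into maximal dyadic squares of side $d\ge1/N$ and a remainder. The remainder lies within $C/N$ of the boundary of the strip. By Schur's test it contributes at most $CN^{\delta-H}$.

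On a square of side $d$, the kernel is that of convolution with $\frac12f_N'(\cdot/2)$ restricted to an interval of length $2d$. By \eqref{oscN}, the corresponding operator has norm at most $CN^{\delta-H}(Nd)^{1/2}$. Each row and each column of the grid of side $d$ contains a bounded number of maximal squares. So the same bound holds for the sum of all squares of that side. Summing over dyadic $d\le2h$ gives \eqref{BL2}.
\end{proof}

We use the following facts on Young integration \cite[Chapter 1]{LCL}. Let $\gamma>1/2$, and let $B$ be a $C^\gamma$ path in a unital Banach algebra. The equation $d\Gamma=(dB)\Gamma$, $\Gamma(0)=I$, has a unique $C^\gamma$ solution, which depends continuously on $B$. The iterated integrals over $[0,h]$ are multilinear and satisfy
\begin{equation}\label{young}
\|I_k(B_1,\dots,B_k)\|\le(Ch^\gamma)^k\prod_{j=1}^k\|B_j\|_{C^\gamma}.
\end{equation}
For small $h$, $\Gamma(h)=\sum_{k\ge0}I_k(B,\dots,B)$. Applying such integrals after conjugation by the free flow is an idea used by Gubinelli \cite{Gub} for the Korteweg--de Vries equation.

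\begin{proposition}\label{pro-D}
Let $H>H_p$ and $\gamma\in(H_p,H)$. The series $B_f=\sum_NB_{f_N}$ converges in $C^\gamma([0,T];\mathcal L(L^p))$, and $S_D(t)$ is bounded on $L^p$, locally uniformly in $t$. If $q=0$, then $\Gamma(t)=G(-t)S_D(t)$ solves $d\Gamma=(dB_f)\Gamma$. If (A2) holds and $p\ge2$, then for every $\vartheta>0$ there are $T,C>0$ with
\begin{equation}\label{LY}
\|S_D(T)\rho\|_{L^p}\le\vartheta\|\rho\|_{L^p}+C\|\rho\|_{L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Convergence follows from Lemma \ref{lem-B}. Let $S^{(N)}$ be the semigroup of \eqref{unf} with $f$ replaced by the partial sum $f^{(N)}=\sum_{N'\le N}f_{N'}$. Then $G(-t)S^{(N)}(t)$ solves the Young equation driven by $B_{f^{(N)}}+B^q$. Here $B^q$ is the Lipschitz path coming from the terms in $q$. Hence $S^{(N)}(t)$ converges in $\mathcal L(L^p)$, locally uniformly in $t$.

The limit is $S_D(t)$. Indeed, in the variables $(v,w)$ and the coordinate $s$, the generator of $S^{(N)}$ is
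\[
(v,w)\mapsto\big(e^{-2f^{(N)}}w_s-qv,\ e^{2f^{(N)}}v_s\big)\quad\text{on }H_0^1\times H^1.
\]
These operators are dissipative for uniformly equivalent $L^2$ norms. Since $f^{(N)}\to f$ uniformly, they converge on their common domain to the generator of $S_D$. The Trotter--Kato theorem applies.

It remains to prove \eqref{LY}. Let $G_q$ be the semigroup of $\rho_t=\rho_s-q\rho/2$. By (A2) we can choose $T$ with $\|G_q(T)\|_{\mathcal L(L^p)}\le\vartheta/2$. Then choose $N$ with $\|S_D(T)-S^{(N)}(T)\|_{\mathcal L(L^p)}\le\vartheta/2$. The coupling $\mathcal Q=((f^{(N)})'+q/2)\mathcal P$ is bounded, and its effect is smoothing, as in \cite{NRL}. Precisely, the operator $D_1(t)=\int_0^tG_q(t-t')\mathcal QG_q(t')\,dt'$ satisfies
\[
|D_1(t)\rho(s)|\le C\int_0^t|\rho(2t'-t-s)|\,dt'\le C\|\rho\|_{L^2}\qquad(t\le T).
\]
Duhamel's formula gives
\[
S^{(N)}(T)=G_q(T)+D_1(T)+\int_0^TS^{(N)}(T-t)\mathcal QD_1(t)\,dt.
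\]
The last two terms map $L^2$ boundedly into $L^p$, which proves \eqref{LY}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

The adjoint of $\cA$ is conjugate to $\cA$ by the change of sign of $w$ and $\eta_2$. Hence a bound for $S(t)$ in $\cH_p$ is equivalent, up to a constant, to the same bound for the conjugate exponent.

\medskip\noindent\emph{Proof of (i).} We may assume $p\ge2$. As in \cite{DCNR}, we control the boundary variables by the $L^2$ theory and treat them as inputs of the Dirichlet system. We first show that, for every $T>0$,
\begin{equation}\label{trace}
\|w(\cdot,0)\|_{L^2(0,T)}+\|w(\cdot,1)\|_{L^2(0,T)}\le C_T\|U_0\|.
\end{equation}
Let $U(t)=S(t)U_0$ with $U_0\in D(\cA)$, and let $\chi\in C_c^\infty(\R)$ equal one on $[0,T]$. The Fourier transform in time gives $(i\la-\cA)\widehat{\chi U}=\widehat{\chi'U}$. By Proposition \ref{pro-as}(a), $K_{[0,1]}$ is bounded on $\R$. Averaging \eqref{vc} over $x_0$ bounds the boundary values of $\widehat{\chi w}$ by $C(\|\widehat{\chi U}\|+\|\widehat{\chi'U}\|)$. Plancherel's theorem gives \eqref{trace}.

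Put $z(t,x)=x\eta_1(t)+(1-x)\zeta_1(t)$. The pair $(v-z,w)$ solves the Dirichlet system with source $(-z_t-qz,\,az_x)$. By \eqref{sys} and \eqref{trace}, this source has norm at most $C_T\|U_0\|$ in $L^2(0,T;L^\infty)$. The resulting Duhamel formula extends to all $U_0\in\cH$ by density. By Proposition \ref{pro-D}, $S(t)$ is locally bounded on $\cH_p$. Taking $\vartheta$ small in \eqref{LY}, we also find $T$ and $C$ such that
\[
\|S(T)U_0\|_p\le\tfrac12\|U_0\|_p+C\|U_0\|.
\]
Iterating gives
\[
\|S(kT)U_0\|_p\le2^{-k}\|U_0\|_p+C\sum_{j<k}2^{j+1-k}\|S(jT)U_0\|.
\]
Theorem \ref{thm1}(i) now implies \eqref{decayp}.

\medskip\noindent\emph{Proof of (ii).} We may assume $p<2$, so that $1/2<H<1/p$. Multiplication by $q$ is bounded on $L^p$. By the Dyson series, local boundedness of $S(t)$ in $\cH_p$ therefore does not depend on $q$, and we take $q=0$. We show that a short pulse produces an echo with a much larger $L^p$ norm.

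\emph{Step 1: choice of the pulse.} Fix a small $\delta>0$, and put $h=N^{-10\delta}$ and $\gamma=\frac12+\delta$. Let $\varphi$ be a Schwartz function with $\hat\varphi$ supported in $[1/2,4]$ and equal to one on $[1,2]$. Define
\[
g_N(s)=\frac12\int_\R f'(s-y/2)\,\varphi(Ny)\,dy.
\]
This is the image of $f$ under the Fourier multiplier $\frac{i\xi}{2N}\hat\varphi\big(\frac\xi{2N}\big)$. Thus $\|g_N\|_\infty\le CN^{\delta-H}$.

Almost surely, $X$ belongs to the Sobolev space $W^{H,2}$ on no interval. Indeed, the square of its Gagliardo seminorm has mean $\iint|x-x'|^{-1}=\infty$. By the zero-one law and Fernique's theorem, this seminorm is almost surely infinite. The same holds for $f$, since $\tau$ is bi-Lipschitz. As $f$ is real, the local Littlewood--Paley characterization of $W^{H,2}$ shows that
\[
\int_{-2\tau_1/3}^{-\tau_1/3}|g_N|^2\ge N^{-2H-\delta}
\]
for infinitely many $N$. For each such large $N$, choose $y_0\in[\tau_1/4,3\tau_1/4]$ so that the integral of $|g_N|^2$ over $-y_0+[h/4,3h/4]$ is at least $chN^{-2H-\delta}$. Set
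\[
I=-y_0+[h/2,3h/2],\qquad\tilde g(s)=g_N\big((s-y_0)/2\big).
\]
From $\int_I|\tilde g|^2\le\|\tilde g\|_\infty^{2-p}\int_I|\tilde g|^p$ we obtain
\begin{equation}\label{echo}
\|\tilde g\|_{L^p(I)}\ge ch^{1/p}N^{-H-2\delta}.
\end{equation}
Let $\rho_0$ be the periodization of $\varphi(N(\cdot-y_0))$. Then $\|\rho_0\|_{L^p}\le CN^{-1/p}$ and $\|\rho_0\|_{L^2}\le CN^{-1/2}$.

\emph{Step 2: expansion of the solution.} Let $\Pi$ be the multiplier $\psi(\xi/N)$, where $\psi\in C_c^\infty(0,\infty)$ equals one on $[1/2,4]$. It is uniformly bounded on $L^p$, and its kernel decays rapidly at scale $1/N$. Apply Proposition \ref{pro-D} in $L^2$, and fix $k_0$ so large that $h^{\gamma k_0}\le N^{-2}$. Then
\[
\Pi G(-h)S_D(h)\rho_0=\sum_{k\le k_0}\Pi I_k(B_f,\dots,B_f)\rho_0+O_{L^2}(N^{-2}).
\]
We examine each term on $I$.

By \eqref{B}, an increment of $B_f$ on $[0,h]$ reflects supports and moves them by at most $2h$. So the terms with $k$ even are concentrated within $O(h)$ of $y_0$. They are $O(N^{-\infty})$ on $I$.

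For $k=1$ and $s$ within $h/4$ of $I$, the truncation in \eqref{B} removes only rapidly decaying tails of the pulse. There we have $B_f(h)\rho_0=\tilde g+O(N^{-\infty})$. The frequencies of $\tilde g$ lie in $[N/2,4N]$. Hence $\Pi B_f(h)\rho_0=\tilde g+O(N^{-\infty})$ on $I$.

For odd $k\ge3$, split $f=f^\flat+f^\sharp$, where $f^\flat=\sum_{N'\le N/(8k_0)}f_{N'}$. An increment of $B_{f^\flat}$ changes the sign of the frequency and shifts it by at most $N/(4k_0)$. So $I_k(B_{f^\flat},\dots,B_{f^\flat})\rho_0$ has only negative frequencies, and $\Pi$ annihilates it. Every other term contains a factor $B_{f^\sharp}$. By Lemma \ref{lem-B} and \eqref{young}, its $L^2$ norm is at most
\[
Ch^{3\gamma}N^{\gamma-H+\delta}N^{-1/2}\le ChN^{2\delta-H}.
\]
By H\"older's inequality, its $L^p(I)$ norm is at most $Ch^{1/p}N^{-H-3\delta}$. This is negligible compared with \eqref{echo}.

\emph{Step 3: conclusion.} Along the chosen sequence of $N$,
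\[
\frac{\|S_D(h)\rho_0\|_{L^p}}{\|\rho_0\|_{L^p}}\ge cN^{1/p-H-12\delta},
\]
which tends to infinity if $\delta$ is small. Up to an error $O(N^{-\infty})$ in $L^2$, the data $\rho_0$ are supported in a fixed compact subinterval of the open string. Complete them by zero boundary variables. By finite speed of propagation, the Dirichlet and Wentzell solutions then coincide for small times. Since $h\to0$, (ii) follows.

\medskip\noindent\emph{Proof of (iii).} If \eqref{decayp} held for $p$, it would hold for the conjugate exponent. By the Riesz--Thorin theorem it would hold for $p=2$. This contradicts Theorem \ref{thm1}(ii) or (iii). The proof is complete. \qed

\begin{thebibliography}{99}

\bibitem{BD} C.~J.~K. Batty and T.~Duyckaerts. Non-uniform stability for bounded semi-groups on Banach spaces. \emph{J. Evol. Equ.}, 8:765--780, 2008.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

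\bibitem{CZ} C.~Castro and E.~Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. \emph{Arch. Ration. Mech. Anal.}, 164:39--72, 2002.

\bibitem{CN} Y.~Chitour and H.-M. Nguyen. Exponential decay of solutions of damped wave equations in one dimensional space in the $L^p$ framework for various boundary conditions. \emph{ESAIM Control Optim. Calc. Var.}, 30:38, 2024.

\bibitem{CNR} Y.~Chitour, H.-M. Nguyen, and C.~Roman. Lyapunov functions for linear damped wave equations in one-dimensional space with dynamic boundary conditions. \emph{Automatica}, 167:111754, 2024.

\bibitem{CK} M.~Christ and A.~Kiselev. Maximal functions associated to filtrations. \emph{J. Funct. Anal.}, 179:409--425, 2001.

\bibitem{DCNR} A.~Dahmani, Y.~Chitour, H.-M. Nguyen, and C.~Roman. One dimensional wave equation with in-domain localized damping and Wentzell boundary conditions. arXiv preprint, March 2025.

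\bibitem{FZ} F.~Fanelli and E.~Zuazua. Weak observability estimates for 1-D wave equations with rough coefficients. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 32:245--277, 2015.

\bibitem{FCZ} E.~Fern\'andez-Cara and E.~Zuazua. On the null controllability of the one-dimensional heat equation with BV coefficients. \emph{Comput. Appl. Math.}, 21:167--190, 2002.

\bibitem{FGPS} J.-P. Fouque, J.~Garnier, G.~Papanicolaou, and K.~S{\o}lna. \emph{Wave Propagation and Time Reversal in Randomly Layered Media}. Springer, 2007.

\bibitem{GS} J.~Garnier and K.~S{\o}lna. Pulse propagation in random media with long-range correlation. \emph{Multiscale Model. Simul.}, 7:1302--1324, 2009.

\bibitem{Gor} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188:739--741, 1969.

\bibitem{Gub} M.~Gubinelli. Rough solutions for the periodic Korteweg--de Vries equation. \emph{Commun. Pure Appl. Anal.}, 11:709--733, 2012.

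\bibitem{Hua} F.~Huang. Characteristic conditions for exponential stability of linear dynamical systems in Hilbert spaces. \emph{Ann. Differential Equations}, 1:43--56, 1985.

\bibitem{KVV} E.~Kritchevski, B.~Valk\'o, and B.~Vir\'ag. The scaling limit of the critical one-dimensional random Schr\"odinger operator. \emph{Comm. Math. Phys.}, 314:775--806, 2012.

\bibitem{LCL} T.~Lyons, M.~Caruana, and T.~L\'evy. \emph{Differential Equations Driven by Rough Paths}. Lecture Notes in Mathematics 1908. Springer, 2007.

\bibitem{MVN} B.~B. Mandelbrot and J.~W. Van Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.}, 10:422--437, 1968.

\bibitem{Mir} A.~D. Mirlin. Statistics of energy levels and eigenfunctions in disordered systems. \emph{Phys. Rep.}, 326:259--382, 2000.

\bibitem{NRL} A.~F. Neves, H.~de~S. Ribeiro, and O.~Lopes. On the spectrum of evolution operators generated by hyperbolic systems. \emph{J. Funct. Anal.}, 67:320--344, 1986.

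\bibitem{PF} L.~Pastur and A.~Figotin. \emph{Spectra of Random and Almost-Periodic Operators}. Springer, 1992.

\bibitem{Pru} J.~Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.}, 284:847--857, 1984.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\end{thebibliography}
\end{document}
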